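# Multiplier bootstrap for quantile regression: the sharp dimension threshold under random design

Claude

*Autonomous unpublished manuscript*

This paper proves a second-order, non-asymptotic Bahadur representation for linear contrasts of the unsmoothed quantile regression estimator. The design is random and sub-Gaussian, and may be discrete. The representation isolates an explicit bias of order $d/n$. For error densities of smoothness $s\in[1,3]$, its remainder has order $(d/n)^{(1+s)/2}+o(n^{-1/2})$. The Rademacher multiplier bootstrap reproduces the bias, and is therefore valid whenever $d=o(n^{s/(s+1)})$. For smooth densities this replaces the condition $d^3(\log n)^2=o(n)$ of Pan & Zhou (2021) by $d=o(n^{3/4})$. The new condition is sharp for every $s\in(1,3]$, and further smoothness does not move the threshold $n^{3/4}$.

*Keywords:* quantile regression; multiplier bootstrap; Bahadur representation; growing dimension; bias; confidence interval.

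## 1. Introduction

### 1.1 *Quantile regression in growing dimension*

Inference for the regression quantiles of Koenker & Bassett (1978) usually rests on a Bahadur representation. With $d$ covariates and $n$ observations, the known bounds on the Euclidean norm of its remainder have order $(d/n)^{3/4}$, up to logarithms. They lead to conditions at least as strong as $d^3=o(n)$; see Welsh (1989), He & Shao (2000), Belloni *et al.* (2019) and Pan & Zhou (2021). He *et al.* (2023) reached $d^{8/3}=o(n)$ by smoothing the loss.

In Section 2.1 we keep the original estimator and expand its linear contrasts with an error as small as $(d/n)^2+o(n^{-1/2})$ (Theorem 2.1). The main obstacle is that the fit interpolates $d$ observations. They contribute a term of order $d/n$ to the estimating equation, and this term must be evaluated to relative accuracy $d/n$. The proof uses three devices.

First, suitably standardized residual signs are conditional expectations of independent variables (Proposition 3.3). This turns the optimality condition into a smooth estimating equation, apart from one term containing the dual values of the interpolated points. It builds on the description of basic solutions in Koenker & Bassett (1978), also exploited by Portnoy (2012), and is analogous to the spatial Markov property of convex hulls in Baldin & Reiß (2016).

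Second, integration by parts removes the dual term, provided that the contribution of the observations with large errors has a smooth density (Proposition 3.5).

Third, this smoothness can be created, for any sub-Gaussian design, by a Gaussian perturbation too small to affect a contrast (Proposition 3.1). Courtade *et al.* (2019) bound the Fisher information of perturbed sums under a Poincaré inequality, which discrete designs do not satisfy.

### 1.2 *Bootstrap inference for quantile regression*

Pan & Zhou (2021, Theorem 2.6) proved that the Rademacher multiplier bootstrap is valid for a linear contrast when $d^3(\log n)^2=o(n)$. More is known for smooth estimating equations. Mammen (1989) showed that the residual bootstrap can work for smooth $M$-estimators when bias invalidates the usual normal approximation. Chang *et al.* (2023) corrected the bias of least squares, and Lin *et al.* (2024) analyzed the jackknife for smooth $Z$-estimators. These results reach $d$ of order $n^{2/3}$, up to logarithms, and exclude the check loss.

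A Rademacher replicate is a fit to about half of the data, so its bias is twice that of the full fit. This is the principle of the half-sample jackknife (see Dhaene & Jochmans, 2015). In Section 2.2 we combine it with Theorem 2.1 to validate the unmodified bootstrap up to $d=o(n^{3/4})$, with a simultaneous version for polynomially many contrasts (Theorem 2.2). Section 2.3 shows that the threshold is exact (Theorem 2.3).

### 1.3 *Notation*

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random element $Z$, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. We put $\mathbb P_nf=n^{-1}\sum_{i\le n}f_i$ and $\bar\tau=\tau(1-\tau)$. Constants $c,C$, and those implicit in $\lesssim$, may depend on $\tau$, on the constants in Conditions 1–3 and on a moment order $p$, but not on $(n,d)$.

## 2. Random design quantile regression

### 2.1 *Second-order finite sample theory*

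Let $(y_i,x_i)$, $i\le n$, be iid with
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad \mathbb P(\varepsilon_i\le0\mid x_i)=\tau .$$
Let $\hat\beta$ be any measurable minimizer of $\sum_i\rho_\tau(y_i-x_i^\top\beta)$, where $\rho_\tau(t)=t\{\tau-I(t<0)\}$. Denote the conditional distribution function and density of $\varepsilon$ by $F(\cdot|x)$ and $f(\cdot|x)$. The first two conditions are those of Pan & Zhou (2021).

**Condition 1** (Random design). The matrix $\Sigma=\mathbb E(xx^\top)$ is invertible, and $\mathbb P(|u^\top\Sigma^{-1/2}x|\ge\upsilon_0t)\le2e^{-t^2/2}$ for all unit vectors $u$ and $t\ge0$.

**Condition 2** (Error density). Almost surely, $0<\underline f\le f(0|x)\le\bar f$ and $|f(t|x)-f(0|x)|\le L_0|t|$ for all $t$.

**Condition 3** (Smoothness of order $s\in[1,3]$). Let $a_1(x)=f(0|x)$. There are functions $a_2,a_3$ bounded by $L_1$ such that
$$R(t|x):=F(t|x)-\tau-a_1(x)t-a_2(x)t^2-a_3(x)t^3$$
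satisfies $|R(t|x)|\le L_1|t|^{1+s}$ for $|t|\le1$, almost surely.

For $s=1$, Condition 3 follows from Condition 2 with $a_2=a_3=0$. For $s=3$, it holds if $f(\cdot|x)$ has three uniformly bounded derivatives near zero. No smoothness in $x$ is required.

Put $\zeta_i=I(\varepsilon_i\le0)-\tau$, $S=\mathbb E(a_1xx^\top)$ and
$$b=-S^{-1}\,\mathbb E\Big[x\big\{(\tau-\tfrac12)\,a_1\,x^\top S^{-1}x+\bar\tau\,a_2\,x^\top S^{-1}\Sigma S^{-1}x\big\}\Big].\tag{2.1}$$
Condition 1 gives $|\Sigma^{1/2}b|\lesssim d$. For fixed $d$, the bias of order $1/n$ was studied by Franguridi *et al.* (2020).

**THEOREM 2.1** Assume Conditions 1–3 and $d\le n^{0.76}$. Define $r_n$ by
$$\hat\beta-\beta^*=-S^{-1}\mathbb P_n(\zeta x)+b/n+r_n .$$
Let $\Lambda$ be a finite set of deterministic vectors with $|\Sigma^{-1/2}\lambda|\le1$. For all $t,p\ge1$,
$$\mathbb P\Big[\max_{\lambda\in\Lambda}|\lambda^\top r_n|>t\big\{(d/n)^{(1+s)/2}+n^{-0.505}\big\}\Big]\le C_p|\Lambda|(t^{-p}+n^{-p})+Cn^{-0.01}.\tag{2.2}$$

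**REMARK 2.1** The exponents $0.76$, $0.505$ and $0.01$ are not optimized, and for small $d$ the bound of Pan & Zhou (2021, Theorem 2.2) is sharper. The admissible dimension is determined by the term $(d/n)^{(1+s)/2}$, which carries no logarithm.

### 2.2 *Multiplier bootstrap and confidence estimation*

Let $e_1,\dots,e_n$ be independent Rademacher variables, independent of the data. Let $\hat\beta^\flat$ minimize $\sum_i(1+e_i)\rho_\tau(y_i-x_i^\top\beta)$, and write $\mathbb P^*$ for probability given the data. For non-zero deterministic $\lambda_1,\dots,\lambda_M$, put
$$T=\big(\sqrt n\,\lambda_k^\top(\hat\beta-\beta^*)\big)_{k\le M},\qquad T^\flat=\big(\sqrt n\,\lambda_k^\top(\hat\beta^\flat-\hat\beta)\big)_{k\le M}.$$

**THEOREM 2.2** Assume Conditions 1–3, and that either

(i) $M$ is fixed and $d=o(n^{s/(s+1)})$; or

(ii) $M\le n^{A}$ and $d\le n^{s/(s+1)-\epsilon}$ for some fixed $A,\epsilon>0$.

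Then, with the supremum taken over all rectangles $B\subseteq\mathbb R^M$,
$$\sup_B\big|\mathbb P(T\in B)-\mathbb P^*(T^\flat\in B)\big|\xrightarrow{\ \mathbb P\ }0.\tag{2.3}$$
For a single contrast $\lambda$, put $\sigma^2=\bar\tau\lambda^\top S^{-1}\Sigma S^{-1}\lambda$ and $\theta_n=\lambda^\top b/(\sigma\sqrt n)$. Both the law of $T/\sigma$ and the conditional law of $T^\flat/\sigma$ are within Kolmogorov distance $o_{\mathbb P}(1)$ of $\mathcal N(\theta_n,1)$.

The case $s=1$ contains Theorem 2.6 of Pan & Zhou (2021) under the same assumptions. For $s>1$ the bootstrap remains valid although $\theta_n$ may diverge.

TABLE 1 *Scaling conditions for inference on a linear contrast*

| Estimator and source | Calibration | Scaling condition |
|---|---|---|
| Check loss (Welsh, 1989) | Normal | $d^3(\log n)^2=o(n)$ |
| Check loss (Pan & Zhou, 2021) | Normal, multiplier bootstrap | $d^3(\log n)^2=o(n)$ |
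| Smoothed check loss (He *et al.*, 2023) | Normal | $d^{8/3}=o(n)$ |
| Smooth loss, balanced design (Mammen, 1989) | Residual bootstrap | $d^{3/2}\log n=o(n)$ |
| Smooth $Z$-estimator (Lin *et al.*, 2024) | Jackknife | $d^{3/2}(\log n)^{C}=o(n)$ |
| Check loss, $s=3$ (this work) | Multiplier bootstrap | $d^{4/3}=o(n)$, sharp |

**REMARK 2.2** (Choice of interval). Let $q_\gamma$ be the conditional $\gamma$-quantile of $T^\flat$, with $M=1$. The pivotal and percentile intervals are
$$\mathcal I^{\rm piv}=\lambda^\top\hat\beta-n^{-1/2}[q_{\alpha/2},q_{1-\alpha/2}],\qquad \mathcal I^{\rm per}=\lambda^\top\hat\beta+n^{-1/2}[q_{\alpha/2},q_{1-\alpha/2}].$$
Under (i), the coverage of $\mathcal I^{\rm piv}$ tends to $1-\alpha$. That of $\mathcal I^{\rm per}$ is $\Phi(z-2\theta_n)-\Phi(-z-2\theta_n)+o(1)$, where $z=\Phi^{-1}(1-\alpha/2)$. If $\varepsilon$ is independent of $x$, the first covariate is $1$ and the others are centered, then $b_1=-d(\tau-\frac12+\bar\tau a_2/a_1^2)/a_1$. Unless this vanishes, the percentile coverage of the intercept tends to zero when $d^2/n\to\infty$. This concerns the plain percentile interval, without the response correction that Pan & Zhou (2021) use in practice.

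### 2.3 *Sharpness of the threshold*

**THEOREM 2.3** Let $1<s\le3$, $\tau=1/2$, $\lambda=(1,0,\dots,0)^\top$ and $x=(1,g^\top)^\top$ with $g\sim\mathcal N(0,I_{d-1})$. Suppose that $d/n^{s/(s+1)}$ has a positive finite limit. For all $\alpha,\epsilon\in(0,1)$ there is a fixed error distribution, independent of $x$ and satisfying Conditions 2 and 3, for which (2.3) fails and
$$\limsup_n\mathbb P(\beta_1^*\in\mathcal I^{\rm piv})\le\epsilon .$$
When $s=3$, its density is infinitely differentiable.

## 3. Proofs of main results

### 3.1 *Preliminaries*

By equivariance we take $\Sigma=I$, so that $\underline fI\preceq S\preceq\bar fI$. We may assume that $n$ is large. Put
$$\bar d=\max(d,n^{1/4}),\qquad\kappa=\bar d/n\le n^{-0.24},\qquad\varrho=\kappa^2+\kappa^{1+s/2}+n^{-0.55}.$$
Fix a unit vector $u$ and let $w_i=u^\top x_i$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_pn^{-p}$ for every $p$. For example, $\max_i|x_i|^2\lesssim\bar d$ and $\|\mathbb P_nxx^\top\|\lesssim1$ w.o.p. We write $Z=\mathcal O(a)$ if
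$$\mathbb P(|Z|>ta)\le C_p(t^{-p}+n^{-p})\quad\text{for all }t,p\ge1 .$$
This relation respects sums and products. If $Z_i=\mathcal O(a)$ uniformly in $i$, truncation at $na$ shows that $\mathbb P_n|Z|=\mathcal O(a)$, and a union bound gives $\max_i|Z_i|=\mathcal O(n^\epsilon a)$ for each $\epsilon>0$. Also, $Z=\mathcal O(a)$ implies $\|Z\|_p\lesssim a$ if $1/a$ and all $L^p$ norms of $Z$ are bounded by multiples of a fixed power of $n$. Such crude bounds will be evident when needed.

*Near and far observations.* The variables $U_i=F(\varepsilon_i|x_i)$ are uniform and independent of the design. Let $\nu_i=I\{\tau/2<U_i<(1+\tau)/2\}$. Call $i$ *near* if $\nu_i=1$ and *far* otherwise. The *near data* are the set $J$ of near indices and $(x_i,\varepsilon_i)_{i\in J}$. The variables $x_i,\nu_i,\zeta_i$ are independent, and $|\varepsilon_i|\ge c$ for far $i$. Whenever we condition on $J$ we assume $n/3\le|J|\le2n/3$, which holds w.o.p.

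If a vector $Y$ has density $q$, its *score* is $\Gamma=-\nabla\log q(Y)$. The score of an independent sum is the conditional expectation, given the sum, of the score of any summand that has one.

**PROPOSITION 3.1** There is a deterministic matrix $N\succeq I$, with $\operatorname{tr}N\le2n^{0.98}$ and $\|N\|\le2n^{0.42}$, that has the following property. Fix $\theta>0$. Let $Y$ be the sum of $m\in[\theta n,n]$ independent copies of $\zeta x$, with average $\bar X$, and an independent $\mathcal N(0,\theta'N)$ vector, where $\theta'\ge\theta$. Then, for every $p$,
$$\|\Gamma-\bar\tau^{-1}\mathbb E(\bar X|Y)\|_p\le C_{p,\theta}\,\kappa,\qquad\|\Gamma\|_p\le C_{p,\theta}\sqrt\kappa .$$

*An auxiliary problem.* For $I\subseteq[n]$ let $L_I(t)=\sum_{i\in I}\{\rho_\tau(\varepsilon_i-x_i^\top t)-\rho_\tau(\varepsilon_i)\}$, so that $\hat\delta=\hat\beta-\beta^*$ minimizes $L_{[n]}$. Take $\xi\sim\mathcal N(0,N)$ independent of everything else. Let $Y=\sum_{i\notin J}\zeta_ix_i+\xi$, with score $\Gamma$ given $J$. For deterministic $|v|\le\sqrt n$, define
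$$\delta=\delta^v\in\operatorname*{argmin}_t\{L_J(t)+(Y+v)^\top t\}.$$
The dual program, whose variables are regression rank scores up to reflection (Gutenbrunner & Jurečková, 1992), minimizes $\sum_{i\in J}\alpha_i\varepsilon_i$ over
$$\mathcal A=\Big\{\alpha\in[0,1]^J:\ \sum_{i\in J}(\alpha_i-\tau)x_i+Y+v=0\Big\}.\tag{3.1}$$
A primal minimizer exists exactly when $\mathcal A\neq\emptyset$; otherwise set $\delta=0$ and take the basis below to be empty.

Since $Y$ has a density, almost surely the $x_i$ with $0<\alpha_i<1$ span $\mathbb R^d$ at every point of $\mathcal A$. Each vertex thus has exactly $d$ fractional coordinates. Since the errors are continuous, the dual optimum $\alpha$ is almost surely a unique vertex. Its fractional coordinates form the *basis* $h$. Let $X_h$ be the matrix with rows $x_i^\top$, $i\in h$. Complementary slackness gives $\delta=X_h^{-1}\varepsilon_h$, and $\alpha_i=I(\varepsilon_i<x_i^\top\delta)$ for $i\in J\setminus h$.

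Set $\alpha_i=\zeta_i+\tau$ for far $i$, and for all $i$ put
$$\eta_i=x_i^\top\delta,\quad p_i=\tau+2\nu_i\{F(\eta_i|x_i)-\tau\},\quad\iota_i=I(i\in h),\quad\omega_i=\iota_i(\alpha_i-\tfrac12),$$
with $p_i$ clipped to $[0,1]$.

**PROPOSITION 3.2** With overwhelming probability, $\mathcal A\ne\emptyset$ and $|\delta|+|\hat\delta|\lesssim\sqrt\kappa$. Moreover, $\eta_i=\mathcal O(\sqrt\kappa)$ uniformly in $i$, and $\|X_h\|^2=\mathcal O(\bar d)$.

Let $\pi(p)=\{p(1-p)/\bar\tau\}^{1/2}$ and $\varphi(p)=\int_\tau^p\{\bar\tau\pi(t)\}^{-1}\mathrm dt$. Let $\mathcal G$ be generated by all $(x_i,\nu_i)$, the far $\zeta_i$, and $\xi,\alpha,\delta$.

**PROPOSITION 3.3** There are uniformly bounded functions $\psi_i^*,\chi_i^*$ of $U_i$, iid over $i$ and centered given $\nu_i$, such that the pairs $(\psi_i^*,\chi_i^*)$ are also independent given $\mathcal G$. Put $\psi_i=\mathbb E(\psi_i^*|\mathcal G)$ and $\chi_i=\mathbb E(\chi_i^*|\mathcal G)$. For far $i$, $\psi_i=\zeta_i$ and $\chi_i=0$. For near $i$, both are functions of $(x_i,\varepsilon_i,\delta)$ when $\mathcal A\neq\emptyset$. With overwhelming probability, for all $i$,
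$$\alpha_i-\tau=\pi(p_i)\psi_i+(p_i-\tau)+\omega_i,\qquad\iota_i=\chi_i-\varphi(p_i)\psi_i.\tag{3.2}$$
Finally, $\mathbb P_n\{w(\psi-\zeta)\}=\mathcal O(n^{-0.55})$.

Conditional independence and Jensen's inequality give a transfer principle.

**(T)** Let $H$ be a sum of terms, each a function of $(x_i,\nu_i)_{i\le n}$ times a product of variables $\psi_i$ or $\chi_i$ with distinct indices. Let $H^*$ be its starred version. Then $H=\mathbb E(H^*|\mathcal G)$, so $\|H\|_p\le\|H^*\|_p$. This also holds for vector and matrix norms.

A *coefficient* is an array $c_i=c'(x_i,\nu_i)+c''(x_i,\nu_i)\psi_i$ with $|c'|+|c''|\lesssim1+|w_i|$. Put $\hat A_c=\mathbb P_n(cxx^\top)$ and $A_c=\mathbb E(c^*xx^\top)$. A *linear statistic* is a vector $V=\mathbb P_nm$, where $m_i=D\{c_ix_i-\mathbb E(c^*x)\}$ for some coefficient $c$ and deterministic $D$ with $\|D\|\lesssim1$.

Taylor expansion in (3.2) gives, w.o.p.,
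$$\alpha_i-\tau=\psi_i+c_{1i}\eta_i+c_{2i}\eta_i^2+c_{3i}\eta_i^3+r_i+\omega_i .$$
Here $c_k$ equals $2\nu a_k$ plus $\nu\psi$ times a bounded function of $x$. With $\pi_1=\pi'(\tau)=(1-2\tau)/(2\bar\tau)$,
$$c_1=2\nu a_1(1+\pi_1\psi),\qquad r_i=2\nu_i(1+\pi_1\psi_i)R(\eta_i|x_i)+O(|\eta_i|^{2+s}+\eta_i^4).\tag{3.3}$$
Note that $A_{c_1}=S$, and write $\hat S=\hat A_{c_1}$. Define the linear statistic $\delta_0=-S^{-1}\mathbb P_n(\psi x)$ and let $\Delta=\delta-\delta_0$. The constraint in (3.1) becomes
$$-S\Delta=(\hat S-S)\delta+\mathbb P_n\{(c_2\eta^2+c_3\eta^3+r+\omega)x\}+(\xi+v)/n.\tag{3.4}$$
Off the basis, $\alpha_i\in\{0,1\}$, so (3.2) gives $\psi_i^2=\bar\tau+\psi_i(1-2p_i)/\pi(p_i)$. Hence, for a bounded function $c_4$ of $(x,\nu)$, w.o.p.,
$$\psi_i^2=\bar\tau+(1-2\tau)\psi_i+c_{4i}\psi_i\eta_i+O(\eta_i^2+\iota_i).\tag{3.5}$$

**PROPOSITION 3.4** Let $c$ be a coefficient, and let $V=\mathbb P_nm$ and $V'=\mathbb P_nm'$ be linear statistics.

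(a) For every deterministic matrix $D$, $|DV|=\mathcal O(\|D\|_F/\sqrt n)$. Each of $|V|$, $x_i^\top V$ and $\|\hat A_c-A_c\|$ is $\mathcal O(\sqrt\kappa)$. Also $V^\top V'=n^{-1}\mathbb P_n(m^\top m')+\mathcal O(\varrho)$.

(b) $|\mathbb P_n(\omega x)|=\mathcal O(\kappa)$ and $|\Delta|=\mathcal O(\kappa+n^{-1/2})$.

(c) $V^\top(\hat A_c-A_c)\delta=\mathcal O(\varrho)$ and $V^\top\mathbb P_n(c\eta^2x)=\mathcal O(\varrho)$.

**PROPOSITION 3.5** We have $z^\top\mathbb P_n(\omega x)=\mathcal O(\varrho)$ in each of two cases: (a) $z$ is a function of the near data and $\delta$, and $|z|=\mathcal O(\sqrt\kappa)$; (b) $z=u$.

The five propositions are proved in the Appendix.

### 3.2 *Proof of Theorem 2.1*

STEP 1 (Expansion of $\delta$). Let $V_1=(\hat S-S)u$, which is a linear statistic, and let $A=A_{wc_2}=\mathbb E(wa_2xx^\top)$. Multiply (3.4) by $u^\top$. The terms with $\omega$ and $\xi$ are $\mathcal O(\varrho)$, by Proposition 3.5(b) and the bound on $\|N\|$.

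In $\delta^\top\mathbb P_n(wc_3\eta^2x)$ and $\delta^\top(\hat A_{wc_2}-A)\delta$, replacing the first factor $\delta$ by $\delta_0$ costs $|\Delta|\,\mathcal O(\kappa)$. Both are therefore $\mathcal O(\varrho)$, by Proposition 3.4(c). Since $|\Delta|^2=\mathcal O(\varrho)$,
$$-u^\top S\Delta=(V_1+A\delta_0)^\top\delta_0+(V_1+2A\delta_0)^\top\Delta+\mathbb P_n(wr)+u^\top v/n+\mathcal O(\varrho).\tag{3.6}$$

The second term is $V^\top S\Delta$, where $V=S^{-1}(V_1+2A\delta_0)$ is a sum of two linear statistics. Substitute (3.4) once more.

- The terms with $\hat S-S$ and $c_2$ are $\mathcal O(\varrho)$ by Proposition 3.4(c).
- The terms with $c_3$ and $r$ are $\mathcal O(\kappa^2+\kappa^{1+s/2})$, because $x_i^\top V$ and $\eta_i$ are $\mathcal O(\sqrt\kappa)$.
- The term with $\xi+v$ is $\mathcal O(\sqrt{\kappa/n})$.
- In the term with $\omega$, replace $V$ by $S^{-1}(V_1+2A\delta)$ at a cost $|\Delta|\,\mathcal O(\kappa)$. This vector depends only on the near data and $\delta$, so Proposition 3.5(a) applies.

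Thus the second term in (3.6) is $\mathcal O(\varrho)$.

By Proposition 3.4(a), the first term is $\kappa\,\mathbb P_n(k\psi^2+k'\psi)+\mathcal O(\varrho)$, where
$$\bar d\,k=x^\top S^{-1}AS^{-1}x-2\pi_1\nu a_1w\,x^\top S^{-1}x,\qquad\bar d\,k'=w-2\nu a_1w\,x^\top S^{-1}x .$$
These functions have bounded moments, and $|k_i|\lesssim1+|w_i|$ w.o.p. Insert (3.5). By (T), $\mathbb P_n(k\psi)$ and $\mathbb P_n(k'\psi)$ are $\mathcal O(n^{-1/2})$, and $|\mathbb P_n(kc_4\psi x)||\delta|=\mathcal O(\kappa)$. By Proposition 3.2, $\mathbb P_n\{|k|(\eta^2+\iota)\}=\mathcal O(\kappa)$. The first term is therefore $\kappa\bar\tau\,\mathbb Ek+\mathcal O(\varrho)$.

Now $\mathbb E(x^\top S^{-1}AS^{-1}x)=\mathbb E(wa_2x^\top S^{-2}x)$ and $-\bar\tau\pi_1=\tau-\frac12$, so $\kappa\bar\tau\,\mathbb Ek=-u^\top Sb/n$. With the last claim of Proposition 3.3, we obtain
$$u^\top S\delta^v=-\mathbb P_n(w\zeta)+u^\top(Sb-v)/n-\mathbb P_n(wr)+\mathcal O(\varrho).\tag{3.7}$$
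By (3.3), $\mathbb P_n(wr)=\mathcal O(\kappa^{(1+s)/2})$.

STEP 2 (Return to $\hat\delta$). Let $\tilde L(t)=L_J(t)+Y^\top t$. Write $\delta$ for its minimizer, so that $v=0$, and put $\Xi=\tilde L(\hat\delta)-\tilde L(\delta)\ge0$.

Convexity gives $\tilde L(t)-\xi^\top t\le L_{[n]}(t)$, with equality when $|x_i^\top t|\le|\varepsilon_i|$ for every far $i$. By Proposition 3.2, there is an event $\mathcal E$ of overwhelming probability on which $\delta$ is a minimizer, equality holds at $t=\delta$, and $|\delta|,|\hat\delta|\le1$. On $\mathcal E$, the optimality of $\hat\delta$ yields $\Xi\le\xi^\top(\hat\delta-\delta)$.

Let $\delta'$ and $\hat\delta'$ be these vectors, set to zero when their norm exceeds one. Independence gives $\mathbb E(\xi^\top\hat\delta')=0$. The vector $\delta'$ is a function of $Y$ and the near data, given which $\xi$ has mean $N\Gamma$. Hence
$$\mathbb E(\Xi I_{\mathcal E})\le\|N^{1/2}\Gamma\|_2\,\|N^{1/2}\delta'\|_2+C/n .$$
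By Propositions 3.1 and 3.4, each factor is at most a multiple of
$$(\operatorname{tr}N/n)^{1/2}+\|N\|^{1/2}(\kappa+n^{-1/2})\lesssim n^{-0.01}.$$
Thus $\Xi\le n^{-0.01}$ with probability at least $1-Cn^{-0.01}$.

For each $v$ we have, w.o.p.,
$$\tilde L(\delta)+v^\top\delta^v\le\tilde L(\delta^v)+v^\top\delta^v\le\tilde L(\hat\delta)+v^\top\hat\delta,$$
so that $v^\top\hat\delta\ge v^\top\delta^v-\Xi$. Take $v=n^{0.495}\lambda$ and its negative. When $\Xi\le n^{-0.01}$,
$$\lambda^\top\delta^{v}-n^{-0.505}\le\lambda^\top\hat\delta\le\lambda^\top\delta^{-v}+n^{-0.505}.\tag{3.8}$$
Apply (3.7) to both sides with $u$ proportional to $S^{-1}\lambda$. Since $\Xi$ does not depend on $\lambda$, a union bound over $\Lambda$ proves (2.2). ∎

### 3.3 *Proof of Theorem 2.2*

Scale the contrasts so that $\bar\tau|S^{-1}\lambda_k|^2=1$. Put $\gamma_i=(-\zeta_i\lambda_k^\top S^{-1}x_i)_{k\le M}$ and $\theta=(\lambda_k^\top b/\sqrt n)_{k\le M}$. Call a vector *negligible* if its maximum norm is $o_{\mathbb P}(1)$ in case (i), or $O_{\mathbb P}(n^{-c})$ for some $c>0$ in case (ii). Write $\approx$ for equality up to a negligible vector. Theorem 2.1, with $t$ a small power of $n$ in case (ii), gives
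$$T\approx n^{-1/2}\sum_i\gamma_i+\theta .$$

Given the multipliers, $\hat\beta^\flat$ is a quantile regression estimator based on $n^\flat=\sum_i(1+e_i)/2$ iid observations. Theorem 2.1 at this sample size gives
$$T+T^\flat\approx\frac n{2n^\flat}\Big\{n^{-1/2}\sum_i(1+e_i)\gamma_i+2\theta\Big\}.$$
Since $n/(2n^\flat)=1+O_{\mathbb P}(n^{-1/2})$ and $\max_k|\theta_k|\lesssim d/\sqrt n$, subtraction yields
$$T^\flat\approx n^{-1/2}\sum_ie_i(\gamma_i-\mathbb P_n\gamma)+\theta .$$
By Markov's inequality, the error is also negligible under $\mathbb P^*$, with probability tending to one.

We use three results of Chernozhukov *et al.* (2017), taking $M\ge3$ without loss of generality. Each holds uniformly over rectangles when the coordinate variances are bounded below.

- (Proposition 2.1.) Suppose that the coordinates $Z$ of $n$ independent centered vectors satisfy $\mathbb E|Z|^{2+j}\le K^j$ for $j=1,2$, and $\mathbb Ee^{|Z|/K}\le2$. The law of the normalized sum is within $C\{K^2\log^7(Mn)/n\}^{1/6}$ of the Gaussian law with the same covariance.
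- (Theorem 4.1 and Remark 4.1.) If the sample and population covariances differ entrywise by at most $\epsilon'$, the corresponding centered Gaussian laws are within $C(\epsilon'\log^2M)^{1/3}$.
- (Lemma A.1.) Enlarging a rectangle by $\epsilon'$ changes its Gaussian probability by at most $C\epsilon'\sqrt{\log M}$.

The coordinates of $\gamma_i$ are sub-Gaussian with unit variance. With probability tending to one, they are all $O(\sqrt{\log n})$, and the covariance error is $O(\sqrt{\log n/n})$. The first result therefore applies, with $K=C\log^2n$, to the first sum and, conditionally, to the second. By the other two results, the laws of $T$ and $T^\flat$ both approach $\mathcal N(\theta,\mathbb E\gamma\gamma^\top)$ uniformly over rectangles. ∎

### 3.4 *Proof of Theorem 2.3*

Let $F_0$ have a smooth, symmetric, compactly supported density that equals one near zero. Let $k$ be a smooth function supported in $[-1,1]$ and equal to one near zero. For $\ell>0$, put
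$$F(t)=F_0(t)+\ell|t|^{1+s}k(t/t_\ell).$$
Choose $t_\ell$ so small that $F$ is a distribution function satisfying Condition 2, and Condition 3 of order $s'=\max(1,s-1)$ with $a_2=a_3=0$, all with constants independent of $\ell$. This is possible because $s>s'$. Condition 3 of order $s$ also holds, with a constant depending on $\ell$. When $s=3$, $F$ is smooth.

Here $S=I$, $b=0$ and $\pi_1=0$. Apply (3.7) at order $s'$ with $u=\lambda$, so that $w_i=1$ and $\varrho\lesssim n^{-1/2}$. By (3.3), with probability tending to one,
$$\lambda^\top\delta^v=-\ell\,\mathbb P_n(2\nu|\eta|^{1+s})+\mathcal O(n^{-1/2}),$$
and the constants in $\mathcal O$ do not depend on $\ell$.

Propositions 3.3 (coordinatewise) and 3.4(b) give $|\delta^v+\mathbb P_n(\zeta x)|=o_{\mathbb P}(\sqrt\kappa)$. Thus the norm of $\delta^v/\sqrt\kappa$ tends to $1/2$ in probability, and its first coordinate tends to zero. For bounded Lipschitz $\phi$, symmetrization and contraction give
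$$\sup_{|t|\le1}|\mathbb P_n\{2\nu\phi(x^\top t)\}-\mathbb E\phi(x^\top t)|=O_{\mathbb P}(\sqrt\kappa).$$
Since $\mathbb P_n\eta^6=\mathcal O(\kappa^3)$, truncation shows that
$$\kappa^{-(1+s)/2}\,\mathbb P_n(2\nu|\eta|^{1+s})\xrightarrow{\ \mathbb P\ }\mathbb E|G/2|^{1+s},\qquad G\sim\mathcal N(0,1).$$

Let $\mu=\mathbb E|G/2|^{1+s}\lim\sqrt n\,\kappa^{(1+s)/2}>0$. Apply (3.8) at sample sizes $n$ and $n^\flat$ to get
$$T=-\ell\mu+E_n,\qquad T+T^\flat=-2^{(1+s)/2}\ell\mu+E_n^\flat,$$
where $\limsup_n\mathbb P(|E_n|+|E_n^\flat|>t)\le C/t$ with $C$ independent of $\ell$. Consequently,
$$T^\flat-T=-(2^{(1+s)/2}-2)\ell\mu+E_n^\flat-2E_n,$$
and $\limsup_n\mathbb P(T^\flat\ge T)\le\epsilon\alpha/2$ for large $\ell$.

Coverage by $\mathcal I^{\rm piv}$ implies $\mathbb P^*(T^\flat\ge T)\ge\alpha/2$, so Markov's inequality gives the coverage bound. If (2.3) held, comparison with an independent copy of $T$ would give $\liminf_n\mathbb P(T^\flat\ge T)\ge1/2$, a contradiction. ∎

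## A. Proofs of Propositions 3.1–3.5

### A.1 *Proof of Proposition 3.1*

After division by $\sqrt{\bar\tau}$, the summands are copies of a centered isotropic vector $X$ with $\mathbb Ee^{t^\top X}\le e^{\sigma^2|t|^2/2}$, and the factor $\bar\tau^{-1}$ in the claim disappears.

Call $Y$ *admissible* if it has the stated form for some fixed $\theta$. An admissible vector splits into any fixed number of independent admissible vectors, with a smaller $\theta$. A bound on $Y$ in terms of its parts can therefore be iterated a fixed number of times. The Gaussian component gives the crude bound $\|\Gamma\|_p\lesssim\sqrt d\le n^{0.38}$.

STEP 1 (Choice of $N$). Let $a=n^{1/5}$ and $Z=X+\sqrt aG$, with $G$ an independent standard Gaussian vector. Put $\mu(Z)=\mathbb E(X|Z)$ and $K=\mathbb E\mu\mu^\top\preceq I$. Let $C_0=2\sigma^2(\sigma^2+1)$. Let $P$ be the spectral projection of $K$ for eigenvalues above $C_0/a$, let $k$ be its rank, and put $Q=I-P$. We claim that
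$$\operatorname{tr}(KP)\le C_0d/a^2,\qquad k\le d/a.\tag{A.1}$$

Write $\mathsf I$ for mutual information. By the Donsker–Varadhan inequality, $\mathbb E|\mathbb E(A|B)|^2\le2\sigma_A^2\,\mathsf I(A;B)$ if $A$ is centered and sub-Gaussian with variance proxy $\sigma_A^2$. Let $\tilde Z=P(X+G')$, with $G'$ another independent standard Gaussian vector. Then
$$\operatorname{tr}(KP)=\mathbb E|\mathbb E(\tilde Z|Z)|^2\le2(\sigma^2+1)\,\mathsf I(\tilde Z;Z).$$
This information is at most the expected relative entropy of the law of $Z$ given $\tilde Z$ with respect to $\mathcal N(0,aI)$. The logarithm of the density ratio has gradient $\mathbb E(X|Z,\tilde Z)/a$. The Gaussian logarithmic Sobolev inequality therefore gives
$$\mathsf I(\tilde Z;Z)\le\frac1{2a}\mathbb E|\mathbb E(X|Z,\tilde Z)|^2\le\frac{\sigma^2}a\,\mathsf I(X;Z,\tilde Z)\le\frac{\sigma^2}{2a}\Big(\frac da+k\Big).$$
The last step is the capacity bound for the two Gaussian channels. Hence $\operatorname{tr}(KP)\le(C_0/2)(d/a^2+k/a)$. Together with $C_0k/a\le\operatorname{tr}(KP)$, this proves (A.1).

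Define $N=n^{0.02}(aI+a^2P)$. It has the stated trace and norm.

STEP 2 (An $L^1$ bound). Split $Y=X'+\sqrt aG+Y_1+Y_2+\xi_0$ into independent parts. Here $X'$ is one summand, and $Y_1,Y_2$ are admissible with scores $\Gamma_1,\Gamma_2$. The vector $\xi_0$ is Gaussian with covariance $\theta'N/3-aI$, so its score $\gamma$ has covariance at most $Cn^{-0.02}(Q/a+P/a^2)$.

Let $X$ be independent of all these, and put $Z=X+\sqrt aG$ and $Z'=X'+\sqrt aG$. For a smooth compactly supported vector field $\phi$ with $|\phi|\le1$, put $\Psi(z)=\mathbb E\phi(z+Y_1+Y_2+\xi_0)$. Then $\|\Gamma\|_1=\sup_\phi\mathbb E\operatorname{div}\Psi(Z')$.

By Tweedie's formula, $\mu$ is a gradient. For fixed $X$, write $\mu(X+\sqrt aG)=\nabla_GH$, and let $H=\sum_jH_j$ be the Hermite expansion in $G$. Define the symmetric tensors
$$T_2=\sum_{j\ge2}\frac{\nabla^2H_j}{j-1},\qquad T_3=\sum_{j\ge3}\frac{\nabla^3H_j}{(j-1)(j-2)}.$$
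Orthogonality gives, for deterministic $t$,
$$\mathbb E|T_2t|^2\le t^\top Kt,\qquad\mathbb E\|T_3[t]\|_F^2\le t^\top Kt.\tag{A.2}$$
Also $\sqrt a\,\mathbb ET_2=\mathbb E\{\mu(Z)(Z-X)^\top\}=I-K$.

Let $\bar\mu=\mathbb E\{\mu(Z)|X\}$, and note that $\mathbb E\{(X-\mu(Z))^\top\Psi(Z)\}=0$. Gaussian integration by parts in each Hermite degree (Nourdin & Peccati, 2012, Section 2.9) gives
$$\mathbb E\{(X-\bar\mu)^\top\Psi(Z)\}=\sqrt a\,\mathbb E\langle T_2,\nabla\Psi(Z)\rangle,$$
$$\sqrt a\,\mathbb E\langle T_2,\nabla\Psi(Z')\rangle=\mathbb E\langle I-K,\nabla\Psi(Z')\rangle+a\,\mathbb E\langle T_3,\nabla^2\Psi(Z')\rangle .$$
Combining the two identities,
$$\begin{aligned}\mathbb E\operatorname{div}\Psi(Z')={}&\mathbb E\langle K,\nabla\Psi(Z')\rangle+\mathbb E\{(X-\bar\mu)^\top\Psi(Z)\}\\&+\sqrt a\,\mathbb E\langle T_2,\nabla\Psi(Z')-\nabla\Psi(Z)\rangle-a\,\mathbb E\langle T_3,\nabla^2\Psi(Z')\rangle .\end{aligned}$$
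We bound the four terms in turn.

*First term.* Write $K=KQ+KP$, and integrate by parts in $Y_1$ and $\xi_0$, respectively. By (A.1), the term is at most a multiple of
$$\|\Gamma_1\|_1/a+n^{-0.01}\|KP\|_F/a\lesssim\|\Gamma_1\|_1/a+n^{-0.03}.$$

*Second term.* The vector $X$ is exchangeable with the summands of $Y_2$. So $X-\bar\mu$, a centered function of $X$, can be replaced by an average of at least $cn$ independent copies. The term is $\lesssim\sqrt\kappa$.

*Third term.* Let $D(x)$ be the total variation distance between the laws of $x+Y_2$ and $X'+Y_2$. Pinsker's inequality, superadditivity of information over independent summands and the Gaussian capacity bound give
$$\mathbb ED(X)^2\le\mathsf I(X;X+Y_2)\lesssim\kappa\log n .$$
Integrate by parts in $Y_1$ and use (A.2). The term is at most
$$2\sqrt a\,\mathbb E\{|T_2\Gamma_1|D(X)\}\lesssim\sqrt{a\kappa\log n}\,\|\Gamma_1\|_1\lesssim n^{-0.01}\|\Gamma_1\|_1 .$$

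*Fourth term.* Symmetry gives $T_3[\nabla,\nabla]=T_3[Q\nabla,Q\nabla]+T_3[(2Q+P)\nabla,P\nabla]$. Move the first derivative onto $Y_1$ and the second onto $\xi_0$. The variables $T_3,\Gamma_1,\gamma$ are independent, and $QKQ\preceq(C_0/a)I$. By (A.2), the term is at most
$$a\,\mathbb E|T_3[Q\Gamma_1,Q\gamma]|+a\,\mathbb E|T_3[(2Q+P)\Gamma_1,P\gamma]|\lesssim n^{-0.01}\|\Gamma_1\|_1 .$$

Thus $\|\Gamma\|_1\lesssim n^{-0.01}\|\Gamma_1\|_1+n^{-0.03}$. Starting from the crude bound, 41 iterations give $\|\Gamma\|_1\lesssim n^{-0.03}$ for all admissible vectors.

STEP 3 (The sharp bound). Now split $Y=X_1+Y_1+\dots+Y_l$, with $Y_j$ admissible and having score $\Gamma_j$. Let $X'$ be an independent copy of $X_1$. Exchangeability gives
$$\mathbb E\{\bar X^\top\phi(Y)\}=\mathbb E\{X'^\top\phi(Y+X'-X_1)\}.$$
Expand the right side about $Y$, with a remainder of order $l$. The constant term vanishes, and the linear term is $\mathbb E\operatorname{div}\phi(Y)=\mathbb E\{\Gamma^\top\phi(Y)\}$. In the term of order $j\ge2$, including the remainder, move one derivative onto each of $Y_1,\dots,Y_j$. We obtain
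$$\Gamma=\mathbb E\Big(\bar X-\sum_{j=2}^{l-1}\frac{M_j}{j!}\,\Big|\,Y\Big)+\Gamma_{\rm rem},\qquad M_j=\mathbb E_{X'}\Big\{X'\prod_{i\le j}(X'-X_1)^\top\Gamma_i\Big\},\tag{A.3}$$
where $\|\Gamma_{\rm rem}\|_1\le C_l\sqrt d\,n^{-0.03l}$. Testing against unit vectors gives $|M_j|\lesssim\prod_i(|\Gamma_i|+|X_1^\top\Gamma_i|)$. By independence, $\|M_j\|_p\lesssim\prod_{i\le j}\|\Gamma_i\|_p$.

Suppose that $\|\Gamma\|_p\lesssim n^{-0.03}$ for all admissible vectors, as we know for $p=1$. Hölder's inequality and the crude bound give
$$\|\Gamma\|_{1.01p}\le\|\Gamma\|_p^{0.98}\|\Gamma\|_{2p}^{0.02}\lesssim n^{-0.02}.$$
Then (A.3) shows that $\|\Gamma_{\rm rem}\|_{1.01p}\le C_l$. Put $p'=1.005p$. For a large fixed $l$, interpolation with the $L^1$ bound gives $\|\Gamma_{\rm rem}\|_{p'}\lesssim1/n$. Therefore
$$\|\Gamma-\mathbb E(\bar X|Y)\|_{p'}\lesssim\max_i\|\Gamma_i\|_{p'}^2+1/n .$$
Since $\|\bar X\|_{p'}\lesssim\sqrt\kappa$, five iterations give $\|\Gamma\|_{p'}\lesssim\sqrt\kappa$. One more gives the first claim at $p'$. The induction hypothesis now holds at $p'$, so finitely many repetitions reach any fixed moment. ∎

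### A.2 *Proof of Proposition 3.2*

STEP 1 (Norms). Take $I=[n]$, or condition on $J$ and take $I=J$ or $I=J\setminus\{j\}$. By Condition 2, each summand of $L_I(t)$ has conditional mean at least $c\min\{(x_i^\top t)^2,|x_i^\top t|\}$. Condition 1 then gives $\mathbb EL_I(t)\ge cn|t|^2$ for $|t|\le1$.

Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound the exponential moments of $\sup_{|t|\le r}|L_I-\mathbb EL_I|$ by those of $4r|\sum_{i\in I}e_ix_i|$, with Rademacher $e_i$. The supremum is thus $\lesssim r\sqrt{n\bar d}$ w.o.p.

Take $r$ to be a large multiple of $\sqrt\kappa$. Then, w.o.p., $L_I(t)+y^\top t>0$ for all $|t|=r$ and all $|y|\le C\sqrt{n\bar d}$. By convexity, minimizers exist and have norm below $r$. This covers $y=0$, and w.o.p. $y=Y+v+tx_j$ for $|t|\le1$.

STEP 2 (Fitted values). Condition on $J$ and let $j$ be near. Let $\delta_{-j}(y)$ be a measurable minimizer of $L_{J\setminus\{j\}}(t)+y^\top t$, set to zero if none exists. The vector $\delta$ minimizes this function at $y=Y+v+(\alpha_j-\tau)x_j$, and $|\alpha_j-\tau|<1$. Monotonicity of the subdifferential gives, w.o.p.,
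$$x_j^\top\delta_{-j}(Y+v+x_j)\le\eta_j\le x_j^\top\delta_{-j}(Y+v-x_j).$$
For $z\ge1$, let $H(t)=\mathbb P\{|x_j^\top\delta_{-j}(Y+v+tx_j)|>z\sqrt\kappa\}$. Independence and Step 1 give $H(0)\le2e^{-cz^2}+C_pn^{-p}$. Differentiating the density of $Y$ and using Proposition 3.1,
$$|H'(t)|\le H(t)+\mathbb E(|x_j^\top\Gamma|-1)_+\le H(t)+C_pn^{-p}.$$
Gronwall's inequality bounds $H(\pm1)$, and so $\eta_j=\mathcal O(\sqrt\kappa)$. For far $j$, use the same differential inequality for the minimizer of $L_J(t)+y^\top t$, shifting the admissible vector $Y-\zeta_jx_j$ by $\zeta_jx_j$.

STEP 3 (The basis). Let $q$ be the density of $Y$ given $J$. For $M\ge1$, put $q_0=(M\sqrt{\kappa/d})^d$. The sharp $L^1$ Sobolev inequality gives $\|q\|_{L^{d/(d-1)}}\lesssim d^{-1/2}\|\Gamma\|_1$. The set $\{q>q_0\}$ has volume at most $1/q_0$, so Hölder's inequality gives $\mathbb P\{q(Y)>q_0\}\lesssim1/M$.

Fix a $d$-set $h_0\subset J$, and condition on the near covariates, with $\max|x_i|^2\lesssim\bar d$. Given the near errors, $h=h_0$ confines $Y$ to a parallelepiped of volume $|\det X_{h_0}|$, by (3.1). The near errors have bounded densities on $[-1,1]$, and $\varepsilon_h=X_h\delta$. Therefore
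$$\mathbb P\big\{h=h_0,\ q(Y)\le q_0,\ |\delta|\le C\sqrt\kappa,\ \max_i|\eta_i|\le1\big\}\le q_0\det(X_{h_0})^2\big(C\sqrt{\kappa/d}\big)^d .$$
Hadamard's inequality gives $\det(X_{h_0})^2\le(C\bar d)^d$. Multiplied by $\binom nd$, the right side is thus at most $(CM\bar d^2/d^2)^d\le M^de^{C\bar d}$.

For fixed $h_0$, a covering argument gives $\mathbb P(\|X_{h_0}\|^2>t\bar d)\le e^{(C-ct)\bar d}$. Summing over $h_0$,
$$\mathbb P(\|X_h\|^2>t\bar d)\lesssim1/M+M^de^{(C-ct)\bar d}+n^{-p}.$$
Take $M=e^{ct/2}$. ∎

### A.3 *Proof of Proposition 3.3*

Condition on all $(x_i,\nu_i)$, the far $\zeta_i$ and $\xi$. This fixes $\mathcal A$, and the variables $\tilde U_i=2U_i-\tau$, $i\in J$, are iid uniform. If $\mathcal A=\emptyset$, $\mathcal G$ reveals nothing more.

Otherwise, a given vertex with basis $h$ is optimal exactly when each residual $\varepsilon_i-x_i^\top X_h^{-1}\varepsilon_h$, $i\in J\setminus h$, has the sign prescribed by that vertex. Given $\varepsilon_h$, this is a product event. Hence the $\tilde U_i$ are independent given $\mathcal G$. Conditionally, $\tilde U_i$ equals $p_i$ if $i\in h$, is uniform on $(0,p_i)$ if $\alpha_i=1$, and is uniform on $(p_i,1)$ if $\alpha_i=0$. For a continuous, piecewise smooth $g$ with $g(0)=g(1)=0$, it follows that
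$$\mathbb E\{g'(\tilde U_i)|\mathcal G\}=\iota_i\,g'(p_i)+(1-\iota_i)\,g(p_i)\frac{\alpha_i-p_i}{p_i(1-p_i)}.\tag{A.4}$$

Let $g=\bar\tau\pi$ on the window $|p-\tau|\le n^{-0.1}$, and extend it linearly on both sides so that $g(0)=g(1)=0$. Let $\tilde\varphi$ equal $\varphi$ on the window and extend it by constants. For near $i$, put $\psi_i^*=g'(\tilde U_i)$ and $\chi_i^*=(g\tilde\varphi)'(\tilde U_i)$. For far $i$, put $\psi_i^*=\zeta_i$ and $\chi_i^*=0$.

Since $\sqrt\kappa\le n^{-0.12}$, all $p_i$ lie in the window w.o.p. Then (A.4) gives $\pi(p_i)\psi_i=\alpha_i-p_i$ off the basis and $\pi(p_i)\psi_i=\frac12-p_i$ on it. As $g\varphi'=1$ on the window, it also gives $\chi_i=\varphi(p_i)\psi_i+\iota_i$. This proves (3.2).

Finally, write
$$\mathbb P_n\{w(\psi-\zeta)\}=\mathbb E[\mathbb P_n\{w(\psi^*-\zeta)\}|\mathcal G]+\mathbb P_n[w\{\mathbb E(\zeta|\mathcal G)-\zeta\}].$$
Outside the window, $g'(p)=I(p\le\tau)-\tau+O(n^{-0.1})$, so $\mathbb E(\psi^*-\zeta)^2\lesssim n^{-0.1}$. The summands of the second average are centered and independent given $\mathcal G$, with conditional variances $\lesssim w_i^2|p_i-\tau|$. Rosenthal's inequality shows that both terms are $\mathcal O(n^{-0.55})$. ∎

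### A.4 *Proof of Proposition 3.4*

For a completely degenerate kernel $H$ of order $r$ with iid arguments, and $p\ge2$,
$$\Big\|\sum_{i_1,\dots,i_r\text{ distinct}}H(i_1,\dots,i_r)\Big\|_p\lesssim n^{r/2}\|H\|_p.\tag{A.5}$$
This follows from decoupling (de la Peña & Giné, 1999, Theorem 3.1.1) and $r$ applications of the Marcinkiewicz–Zygmund inequality. We always use it after (T).

For deterministic $t$, $\|t^\top m^*\|_p\lesssim|t|$. Hence the inner product of two independent vectors of the type $m^*$ or $x$ has $L^p$ norm $\lesssim\sqrt d$.

(a) The bounds on $|DV|$ and $|V|$ follow coordinatewise from (A.5). In $x_i^\top V$, the $i$th summand contributes $\mathcal O(\kappa)$, and the others contribute $\mathcal O(\sqrt\kappa)$ after conditioning on $x_i$. The off-diagonal part of $V^\top V'$ is $\mathcal O(\sqrt d/n)$ by (A.5).

For $\hat A_c$, multiply $c$ by $I(|w|\le n^{0.1})$. This changes nothing w.o.p. and alters $A_c$ by $O(1/n)$. After (T), Bernstein's inequality on a $1/4$-net of the sphere gives the bound $\mathcal O(\sqrt\kappa+n^{0.1}\kappa)=\mathcal O(\sqrt\kappa)$.

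(b) We have $|\mathbb P_n(\omega x)|\le\sqrt d\,\|X_h\|/n=\mathcal O(\kappa)$. For any array $f$, $|\mathbb P_n(fx)|\le\|\mathbb P_nxx^\top\|^{1/2}(\mathbb P_nf^2)^{1/2}$. The bound on $\Delta$ now follows from (3.4), part (a) and $|\xi+v|=\mathcal O(\sqrt n)$.

(c) Replacing $\delta$ by $\delta_0$, and $\eta_i$ by $x_i^\top\delta_0$, changes either expression by $|\Delta|\,\mathcal O(\kappa)=\mathcal O(\varrho)$. It therefore suffices to show, for linear statistics $V,V',V''$, that
$$V^\top(\hat A_c-A_c)V'=\mathcal O(\varrho),\qquad\mathbb P_n\{c\,(x^\top V)(x^\top V')(x^\top V'')\}=\mathcal O(\varrho).$$
When an index $k$ is repeated below, we fix $k$, expand in the bounded variable $\psi_k$, and take its powers outside the remaining sum. We can then apply (T) and, given $(x_k,\nu_k)$, inequality (A.5).

The first expression is $n^{-3}\sum_{j,k,l}m_k^\top(c_jx_jx_j^\top-A_c)m_l'$. For distinct indices the kernel is completely degenerate with norm $\lesssim d$, which contributes $\mathcal O(dn^{-3/2})$. For $k=l\ne j$, the sum over $j$ is $\mathcal O(d\sqrt n)$ for each $k$, with the same total contribution. Three equal indices contribute $\mathcal O(\kappa^2)$.

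By inclusion–exclusion and symmetry, it remains to treat $j=k$ with $l$ unrestricted. This part equals
$$\kappa\,\mathbb P_n(fx)^\top V'-n^{-1}V^\top A_cV',\qquad f_j=c_j\,x_j^\top m_j/\bar d .$$
The second term is $\mathcal O(\kappa/n)$. By (3.5), $f=f'+f''$, where $f'$ is affine in $\psi$ with coefficients of bounded moments, and $f_j''=\mathcal O(1)(|\eta_j|+\iota_j)$. The Cauchy–Schwarz inequality gives $\mathbb P_n|f''x^\top V'|=\mathcal O(\kappa)$. Also $\mathbb P_n(f'x)$ lies within $\mathcal O(\sqrt\kappa)$ of a bounded deterministic vector, so $\mathbb P_n(f'x)^\top V'=\mathcal O(\kappa+n^{-1/2})$. This proves the first bound.

The second expression is $n^{-4}\sum_{j,k,l,r}c_j(x_j^\top m_k)(x_j^\top m_l')(x_j^\top m_r'')$. Removing the $j$th summand changes each factor such as $x_j^\top V$ by $\mathcal O(\kappa)$. We may thus assume $k,l,r\ne j$, at a cost $\mathcal O(\kappa^2)$. There are three cases.

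- *The indices $k,l,r$ are distinct.* Split the starred kernel into its mean over observation $j$ and the rest. The mean is $B[m^*,m'^*,m''^*]$, where $B=\mathbb E(c^*x^{\otimes3})$. As $|B[t,t',\cdot]|\lesssim|t||t'|$, this kernel has norm $\lesssim d$, and it is degenerate of order three. The rest is degenerate of order four, with norm $\lesssim d^{3/2}$. The contribution is $\mathcal O(dn^{-3/2}+d^{3/2}n^{-2})$.
- *Exactly two coincide,* say $k=l$. For fixed $k$, the same splitting bounds the sum over $(j,r)$ by $\mathcal O(dn^{3/2}+d^{3/2}n)$. The total contribution is as in the first case.
- *All three coincide.* Termwise bounds give $\mathcal O(d^{3/2}n^{-2})$.

All these quantities are $\mathcal O(\varrho)$. ∎

### A.5 *Proof of Proposition 3.5*

Put $z_j=x_j^\top z/|z|$, with $z_j=0$ if $z=0$, and let $\Omega=\sum_j\omega_jz_j$. Given $J$, split $Y=Y_1+Y_2+Y_3$ into independent vectors covered by Proposition 3.1, with scores $\Gamma_1,\Gamma_2,\Gamma_3$.

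Given the near data, the values of $Y$ that produce a basis $h$ form a parallelepiped, parametrized through (3.1) by $(\alpha_j)_{j\in h}\in(0,1)^d$. On it, $\delta$ and $z$ are constant, $\partial Y/\partial\alpha_j=-x_j$ and $\partial\Omega/\partial\alpha_j=z_j$.

Let $g$ be a polynomial with $g(0)=g(1)=0$. Fix the two blocks other than $Y_k$, and integrate by parts in $\alpha_j$ on each parallelepiped. There are no boundary terms, so
$$\mathbb E\{\iota_jg'(\alpha_j)\Psi\}=\mathbb E\{\iota_jg(\alpha_j)D_k\Psi\},\qquad D_k=-\frac\partial{\partial\alpha_j}-x_j^\top\Gamma_k.\tag{A.6}$$
Here $\Psi$ is a polynomial in $\Omega$, whose coefficients may depend on the near data, $h$ and the other two blocks.

Let $g_2(t)=(t^2-t)/2$, so that $\omega_j=\iota_jg_2'(\alpha_j)$. For even $p\ge4$, (A.6) gives
$$\mathbb E\Omega^p=-(p-1)\,\mathbb E\Big\{\Omega^{p-2}\sum_{j\in h}g_2(\alpha_j)z_j^2\Big\}-\mathbb E\Big\{\Omega^{p-1}\sum_{j\in h}g_2(\alpha_j)z_j\,x_j^\top\Gamma_1\Big\}.\tag{A.7}$$

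(a) The two sums are bounded by $\|X_h\|^2$ and $\|X_h\|^2|\Gamma_1|$. Hölder's inequality gives $\|\Omega\|_p\lesssim\sqrt{\bar d}+\bar d\sqrt\kappa$. Multiplying by $|z|/n$ proves (a).

(b) Now $z_j=w_j$. Let $g_4(t)=t^2(1-t)^2/24$. Then $g_2=g_4''-1/12$, and both $g_4$ and $g_4'$ vanish at $0$ and $1$. After two more applications of (A.6), the last term of (A.7), with its sign, equals
$$\frac n{12}\mathbb E\{\Omega^{p-1}\Gamma_1^\top\mathbb P_n(\iota wx)\}-\mathbb E\sum_{j\in h}g_4(\alpha_j)\,w_j\,(x_j^\top\Gamma_1)\,D_3D_2\Omega^{p-1}.\tag{A.8}$$
For near $j$, independence gives $x_j^\top\Gamma_k=\mathcal O(\sqrt\kappa)$. Taking maxima over $j$, the second term of (A.8) is at most a multiple of
$$n^{0.1}d\sum_{k=0}^2\kappa^{(3-k)/2}\|\Omega\|_p^{p-1-k}.$$

In the first term, every factor except $\Gamma_1$ is a function of $Y$ and the near data. We may therefore replace $\Gamma_1$ by $\Gamma$. By Proposition 3.1, we may then replace it by $\bar X/\bar\tau+\Gamma'$, where $\bar X$ is the average of $\zeta_ix_i$ over far $i$ and $\Gamma'=\mathcal O(\kappa)$. Since $|\mathbb P_n(\iota wx)|\le\|X_h\|^2/n$, we have $\Gamma'^\top\mathbb P_n(\iota wx)=\mathcal O(\kappa^2)$.

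The vector $\bar X$ is a bounded multiple of the linear statistic $V=\mathbb P_n\{(1-\nu)\psi x\}$. By (3.2) and Taylor expansion,
$$V^\top\mathbb P_n(\iota wx)=V^\top\mathbb P_n(\chi wx)-V^\top\hat A_c\delta-V^\top\mathbb P_n(\tilde c\eta^2x)+\mathcal O(\varrho),$$
where $c$ and $\tilde c$ are $w\psi$ times bounded functions of $(x,\nu)$. The first term on the right has no diagonal part, because $(1-\nu_i)\chi_i=0$. It is $\mathcal O(\sqrt d/n)$ by (T) and (A.5). Since $A_c=0$, the next two terms are $\mathcal O(\varrho)$ by Proposition 3.4(c).

The first term of (A.8) is thus $\lesssim n\varrho\|\Omega\|_p^{p-1}$. Returning to (A.7), we conclude that
$$\|\Omega\|_p\lesssim n\varrho+\sqrt{\bar d}+n^{0.1}\bar d\kappa^{3/2}\lesssim n\varrho .$$
This proves (b). ∎
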